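# Extremal Ordinal Scoring for the Expectile Dissimilarity with Sharp Odds-Ratio Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Expectile sparse clustering compares ordinal observations through an asymmetric squared loss applied to learned numerical scores. We ask how much of the resulting asymmetry between two clusters belongs to the data and how much can be created by the scores. For a fixed pair of clusters, we determine the exact range of the ratio of upward to downward squared gaps over all nondecreasing scorings. We then find its sharp bound in terms of the largest cumulative odds ratio, for every number of levels. In particular, no scoring raises the absolute normalized asymmetry above $1.2196\ldots$ times that of the best dichotomy. This constant is optimal; for three and four levels, the optimal constants are $9/8$ and $7/6$. The same method gives the scores maximizing the directed Davies–Bouldin ratio of two clusters at any expectile level, provided that no cut separates the clusters perfectly and that the maximum exceeds the noise value $1/2$. When the numbers of clusters and levels are part of the input, maximizing the full criterion over nondecreasing scores is NP-hard.

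**Keywords:** expectile dissimilarity; ordinal variables; optimal scoring; cumulative odds ratio; isotonic regression; Davies–Bouldin index

**MSC:** 62H30; 62H17; 60E15

## 1. Introduction

An ordinal variable records the order of its levels but not the distances between them. A clustering method based on squared differences must supply these distances, and its conclusions may depend on the choice. This dependence deserves particular attention when the distances are fitted to the clusters that they are then used to describe.

### 1.1. Expectile Dissimilarity

Arjdal, Alahiane, Elharfaoui and Rachdi [1] extend the sparse Davies–Bouldin method of [2] with a pairwise version of the expectile loss [3],

$$d_\tau(x)=2\tau x_+^2+2(1-\tau)x_-^2,\qquad x_\pm=\max(\pm x,0).\tag{1}$$

The level $\tau$ affects the comparison of two clusters only if the upward and downward squared gaps between them are unbalanced. This imbalance is the asymmetry that their method is designed to exploit.

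### 1.2. Ordinal Scores

In [1], the loss (1) is applied to ordinal scores learned within the two-parameter families of Azzalini [4]. Spacing and direction are assigned separate roles: the scores are fitted at $\tau=\frac12$, and $\tau$ is fitted afterwards. However, stretching one gap changes the upward and downward sums by different amounts, so the asymmetry itself depends on the scores.

### 1.3. Research Gap and Contributions

This raises a question that, to our knowledge, has not been studied: **how much asymmetry can an ordinal scoring create?** The natural benchmark is a dichotomy, for which no spacing has to be chosen and the ratio of upward to downward gaps is a cumulative odds ratio. We make four contributions, all for a fixed partition and nondecreasing scores, with ties allowed.

First, we determine the exact range of this ratio for any two clusters (Theorem 1). Although the problem is nonconvex, it reduces to a planar convex hull and one scalar equation.

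Second, we find the largest ratio possible with $M$ levels when all cumulative odds ratios are at most $\omega>1$ (Theorem 2). For weak effects, scoring increases the normalized asymmetry by at most about 22%. For strong effects and an unrestricted number of levels, the largest ratio is asymptotic to $\frac12\omega\ln\omega$.

Third, we maximize the directed Davies–Bouldin ratio of two clusters for every $\tau$, provided that no cut separates them perfectly and that the maximum exceeds $\frac12$ (Theorem 3). The optimal scores are constant on one of two systems of blocks, neither of which depends on $\tau$.

Fourth, we show that maximizing the full criterion is NP-hard when the numbers of clusters and levels are unrestricted, already at $\tau=\frac12$ (Theorem 4). The bounds on asymmetry remain valid for any number of clusters.

### 1.4. Organization of the Paper

Section 2 discusses earlier work, and Section 3 defines the quantities studied. Section 4 contains the results, an algorithm and two examples. Section 5 summarizes the findings and their limits. All proofs are in Appendix A.

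## 2. Related Work

### 2.1. Min and Max Scorings

The closest work is that of Kimeldorf, Sampson and Whitaker [5]. They use isotonic regression to find the extreme values, over monotone scores, of the two-sample $t$ statistic and related statistics. Sampson and Singh [6] treat partially ordered levels. The idea of reporting the range over all scorings comes from [5]. These statistics depend on the scores through means and variances, which do not determine the upward and downward parts of (1) separately. Theorem 3 recovers the isotonic scores in the symmetric case.

### 2.2. Isotonic Regression and Pairwise Ranking

Pooling adjacent violators is equivalent to taking the convex hull of an ROC curve [7]. It solves isotonic regression for a wide class of losses, including expectile losses [8], but those losses are sums over single observations. For convex ranking-calibrated pairwise losses, Uematsu and Lee [9] show that optimal scores follow the likelihood-ratio order, and they identify the scores for certain losses. Maximizing asymmetry leads to a pairwise loss that is convex on one side of zero and concave on the other, so these results do not apply.

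### 2.3. Inequalities Based on Cuts

Hardy and Cheeger inequalities control a ratio of quadratic forms through quantities attached to single cuts [10,11]. Theorem 2 is an inequality of this kind with an exact constant. Its extremal tables have proportional odds [12].

The proofs use three classical devices: the linearization of a fractional program [13], Doob's change of time for a product covariance kernel [14], and the minimum-energy property of concave majorants (see, e.g., [15]). The step that makes them applicable here is the rank-one identity of Lemma 1.

### 2.4. Positioning

Table 1 compares the closest results.

**Table 1.** Results on choosing scores.

| Work | Criterion | Scores | Result |
|---|---|---|---|
| [1] | Davies–Bouldin, fitted at $\tau=\frac12$ | two-parameter families | numerical search |
| [5,6] | two-sample mean comparison | all monotone | exact range |
| [9] | convex pairwise risk | unrestricted | optimal order; some explicit scores |
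| This paper | expectile asymmetry of two clusters | all monotone | exact range; sharp odds-ratio bound |

## 3. Methodology

### 3.1. Scorings and Cluster Dispersions

Let $X$ and $Y$ be independent draws of one ordinal variable from two clusters. Their laws may be population or empirical laws. After deleting levels that are empty in both clusters, the levels are $1,\dots,M$, with $M\ge2$.

A *scoring* is a nonconstant sequence $q_1\le\dots\le q_M$, with increments $h_i=q_{i+1}-q_i\ge0$. Let $V_X,V_Y$ be the variances of $q_X,q_Y$, and put

$$A=\mathbb E(q_X-q_Y)_+^2,\qquad B=\mathbb E(q_X-q_Y)_-^2,\qquad \Delta=\mathbb E(q_X-q_Y).\tag{2}$$

In [1], the between-cluster dispersion is $2\tau A+2(1-\tau)B$, and the within-cluster dispersion of $X$ is $2w_XV_X$. Here $w_X=1$ for a population, and $w_X=n_X/(n_X-1)$ for a cluster of $n_X\ge2$ observations. The *directed Davies–Bouldin ratio* is therefore

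$$R_\tau(q)=\frac{\tau A+(1-\tau)B}{w_XV_X+w_YV_Y}.\tag{3}$$

It equals $\frac12$ for two identical populations. Its dependence on $\tau$ is governed by the *normalized asymmetry* $S$:

$$R_\tau(q)=R_{1/2}(q)\,\{1+(2\tau-1)S(q)\},\qquad S(q)=\frac{A-B}{A+B}.\tag{4}$$

For $K$ clusters, let $R^{kl}_\tau$ be the ratio for the ordered pair $(k,l)$. When all denominators are positive, the adjusted Davies–Bouldin criterion of [1] is

$$J_\tau(q)=\frac1K\sum_{k=1}^K\max_{l\ne k}R^{kl}_\tau(q).\tag{5}$$

All these ratios are invariant under increasing affine changes of $q$.

### 3.2. Dichotomies and Odds Ratios

For $0\le i\le M$, write

$$F_i=\mathbb P(X\le i),\quad G_i=\mathbb P(Y\le i),\quad \bar F_i=1-F_i,\quad \bar G_i=1-G_i,\quad \ell_i=G_i-F_i.$$

The indices $1\le i\le M-1$ are the *cuts*. A *dichotomy* is a scoring with a single nonzero increment $h_i$. Its values of $A/B$ and $S$ are the cumulative odds ratio and Yule's coefficient,

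$$\omega_i=\frac{G_i\bar F_i}{F_i\bar G_i}\in[0,\infty],\qquad Q_i=\frac{G_i\bar F_i-F_i\bar G_i}{G_i\bar F_i+F_i\bar G_i}.\tag{6}$$

The form $0/0$ cannot occur, because levels $1$ and $M$ are occupied.

### 3.3. Blocks and Candidate Scores

The points $(F_i,G_i)$ are distinct. Let $0=i_0<\dots<i_L=M$ index the vertices on the upper boundary of their convex hull, from $(0,0)$ to $(1,1)$, including a vertical first edge if there is one. The sets $\{i_{k-1}+1,\dots,i_k\}$ are the *upper blocks*.

Let $p_k$ and $r_k$ be the masses of block $k$ under $X$ and $Y$. The slopes $r_k/p_k$ strictly decrease, so

$$e_k:=r_kp_{k+1}-p_kr_{k+1}>0\quad\text{and}\quad \ell_{i_k}>0\qquad(1\le k<L).$$

For real $s,t$, define

$$u_i=F_i+s\ell_i,\qquad v_i=\bar G_i+t\ell_i.\tag{7}$$

We call $(s,t)$ *admissible* if $u_i,v_i>0$ at every cut. For $1\le k\le L$, put

$$\begin{gathered}c_k=p_k\bar G_{i_k}+r_kF_{i_k},\qquad n_k=r_k\bar F_{i_k}-p_k\bar G_{i_k},\qquad m_k=p_kG_{i_k}-r_kF_{i_k},\\ D_k=c_k+sn_k+tm_k.\end{gathered}\tag{8}$$

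**Definition 1** (Candidate scores). *For admissible $(s,t)$, the upper candidate $h^+(s,t)$ has zero increments inside the upper blocks, and*

$$h^+_{i_k}=\frac{e_k}{D_kD_{k+1}}\quad(1\le k<L).\tag{9}$$

*Put $H^+(s,t)=\sum_i h_i^+\ell_i$. The lower blocks, $h^-$ and $H^-$ are defined by exchanging $X$ with $Y$ and replacing $(s,t)$ by $(1-s,1-t)$.*

This exchange leaves $u$ and $v$ unchanged and reverses the sign of $\Delta$.

## 4. Extremal Scores and Theoretical Properties

### 4.1. Reduction to a Convex Hull

For fixed increments $h$ and sequences $a,b$, write

$$[a,b]=\sum_{i,j=1}^{M-1}h_ih_j\,a_{\min(i,j)}\,b_{\max(i,j)}.$$

**Lemma 1** (Rank-one identity). *We have $\Delta=\sum_ih_i\ell_i$ and*

$$A=[G,\bar F],\qquad B=[F,\bar G],\qquad V_X=[F,\bar F],\qquad V_Y=[G,\bar G].\tag{10}$$

*If the real numbers $a_1,\dots,a_4$ sum to one, then, with $s=a_1+a_4$ and $t=a_1+a_3$,*

$$a_1A+a_2B+a_3V_X+a_4V_Y=[u,v]+(a_1a_2-a_3a_4)\Delta^2.\tag{11}$$

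**Lemma 2** (Hull inequality). *If $(s,t)$ is admissible, then all $D_k$ are positive, and every scoring satisfies $[u,v]>0$ and*

$$\Delta_+^2\le H^+[u,v],\qquad \Delta_-^2\le H^-[u,v].\tag{12}$$

*When $H^\pm>0$, equality holds in the corresponding inequality exactly when $h$ is a positive multiple of $h^\pm$.*

### 4.2. Exact Range of the Asymmetry

**Theorem 1** (Largest asymmetry of a given table). *Let $\omega=\max_i\omega_i$ and $\lambda^*=\max_qA/B$.*

*(i) If $\omega\le1$ or $\omega=\infty$, then $\lambda^*=\omega$.*

*(ii) If $1<\omega<\infty$, put $E_k(\lambda)=(\lambda+1)c_k-p_k-r_k$ and*

$$\Psi(\lambda)=\lambda\sum_{k=1}^{L-1}\frac{\ell_{i_k}e_k}{E_k(\lambda)E_{k+1}(\lambda)}.\tag{13}$$

*For $\lambda\ge\omega$, the numbers $1-\Psi(\lambda)$ and $\lambda-\lambda^*$ have the same sign. Thus $\lambda^*$ is the unique solution of $\Psi(\lambda)=1$ in $[\omega,\infty)$. Up to an increasing affine map, the maximizing scoring is unique. It is constant on the upper blocks, with jumps $e_k/\{E_k(\lambda^*)E_{k+1}(\lambda^*)\}$.*

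Exchanging $X$ and $Y$ gives the minimum of $A/B$. By continuity, all intermediate values occur.

### 4.3. Sharp Odds-Ratio Bound

Comparing the sums in (10) term by term gives $A\le\omega^2B$ when all $\omega_i\le\omega$ and $\omega\ge1$. The true bound is much smaller.

For integers $M\ge3$, let $T_M(\eta)=M\tanh(\eta/M)$, and let $T_\infty(\eta)=\eta$. For $\omega>1$, the equation

$$T_M(\eta)=\frac{\sinh\eta}{\cosh\eta-\omega^{1/2}}+\frac{\sinh\eta}{\cosh\eta-\omega^{-1/2}}\tag{14}$$

has a unique positive solution with $\cosh\eta>\omega^{1/2}$. Using this solution, define

$$\Lambda_M(\omega)=\omega\,\frac{\cosh\eta-\omega^{-1/2}}{\cosh\eta-\omega^{1/2}}.\tag{15}$$

**Theorem 2** (Largest asymmetry over all tables). *Let $1<\omega<\infty$.*

*(i) Let $3\le M<\infty$. If a table has at most $M$ levels and all $\omega_i\le\omega$, then every scoring satisfies $A\le\Lambda_M(\omega)B$. Equality is attained by a scoring of a table with all $\omega_i=\omega$.*

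*(ii) Let $X,Y$ be independent square-integrable real random variables whose distribution functions satisfy $G(1-F)\le\omega F(1-G)$ everywhere. Then*

$$\mathbb E(X-Y)_+^2\le\Lambda_\infty(\omega)\,\mathbb E(X-Y)_-^2,$$

*and the constant is best possible.*

Let $\eta_M$ be the positive solution of $T_M(\eta)=2\coth(\eta/2)$, and put $\kappa_M=\cosh\eta_M/(\cosh\eta_M-1)$.

**Corollary 1** (Amplification by scoring). *Let $3\le M\le\infty$. Every scoring of a finite table with at most $M$ levels satisfies*

$$|S(q)|\le\kappa_M\max_i|Q_i|,\tag{16}$$

*and $\kappa_M$ is best possible. With $\zeta>0$ defined by $\zeta\tanh\zeta=1$,*

$$\kappa_3=\frac98,\qquad\kappa_4=\frac76,\qquad\kappa_\infty=\frac{1+\zeta^2}{2}=1.2196\ldots$$

*Moreover, for $\omega>1$,*

$$\Lambda_M(\omega)<\omega\min\{M-1,\ 1+\tfrac12\ln\omega\}.\tag{17}$$

*As $\omega\to\infty$, we have $\Lambda_M(\omega)\sim(M-1)\omega$ for finite $M$, and $\Lambda_\infty(\omega)\sim\frac12\omega\ln\omega$.*

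**Remark 1** (Consequence for the clustering criterion). Let $Q$ be the largest $|Q_i|$ over all cuts and all pairs among $K$ clusters. By (4), (5) and (16),

$$|J_\tau(q)-J_{1/2}(q)|\le|2\tau-1|\,\kappa_M\,Q\,J_{1/2}(q).$$

This inequality is deterministic. It covers all three score families used in [1], and it holds even when the partition and the scores are fitted to the same sample.

### 4.4. Optimal Scores at Every Expectile Level

Fix $\tau\in[0,1]$ and $w_X,w_Y\ge1$. For $\rho>\frac12$, let $N_\rho=\rho(w_X+w_Y)-1>0$ and

$$s_\rho=\frac{\rho w_Y-\tau}{N_\rho},\qquad t_\rho=\frac{\rho w_X-\tau}{N_\rho},\qquad\chi_\rho=\frac{\rho^2w_Xw_Y-\tau(1-\tau)}{N_\rho^2}>0.\tag{18}$$

**Theorem 3** (Maximum of the directed ratio). *Assume that $|\ell_i|<1$ at every cut. Let $\rho^*=\max_qR_\tau(q)$, let $\rho_0$ be the maximum over dichotomies, and put $I=(\frac12,\infty)\cap[\rho_0,\infty)$. For $\rho\in I$, the pair $(s_\rho,t_\rho)$ is admissible, and*

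$$1-\chi_\rho\max\{H^+(s_\rho,t_\rho),\,H^-(s_\rho,t_\rho)\}\tag{19}$$

*has the same sign as $\rho-\rho^*$. If $\rho^*>\frac12$, then $\rho^*$ is the unique zero of (19) in $I$. In that case, the maximizing increments are exactly the positive multiples of those candidates $h^\pm(s_{\rho^*},t_{\rho^*})$ that attain the maximum in (19).*

**Remark 2** (Role of $\tau$). If $\tau=\frac12$ and $w_X=w_Y$, then $D_k=(p_k+r_k)/2$. The upper candidate is then equivalent to the isotonic scoring $p_k/(p_k+r_k)$, as in [5]. Other values of $\tau$ can change the spacing and can switch the optimum between the two systems of blocks. For example, take population laws $(0,1,0)$ and $(\frac12,0,\frac12)$. The scoring $(0,m,1)$ has $R_\tau=2\tau m^2+2(1-\tau)(1-m)^2$, so the optimal $m$ jumps from $0$ to $1$ at $\tau=\frac12$.

### 4.5. Many Clusters

For $K=2$, the two directed ratios average to $R_{1/2}$, so $J_\tau=R_{1/2}$ for every $\tau$. Under its hypotheses, Theorem 3 therefore maximizes the full criterion. For larger $K$, one scoring must serve several pairs at once.

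**Theorem 4** (Hardness for many clusters). *The following problem is NP-hard: given $K$ laws with positive rational probabilities on $M$ levels, decide whether the maximum of the population criterion $J_{1/2}$ over all scorings exceeds a given rational number. Here $K$ and $M$ are part of the input.*

### 4.6. Algorithm and Computational Complexity

**Algorithm 1.** Extremal scores for two clusters, under the hypotheses of Theorem 1(ii), or of Theorem 3 with $\rho^*>\frac12$.

1. Compute the upper and lower blocks by pooling adjacent violators.
2. For the asymmetry, solve $\Psi(\lambda)=1$ by bisection on $[\omega,(M-1)\omega]$. For the directed ratio, locate the zero of (19) by doubling and bisection.
3. Return the increments specified in the corresponding theorem.

Given the frequency table, Step 1 and each function evaluation take $O(M)$ arithmetic operations. No pairwise comparison of observations is needed.

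### 4.7. Illustrative Examples

Consider the population laws $(2,3,1,4)/10$ for $X$ and $(6,1,2,1)/10$ for $Y$. The cumulative odds ratios are $6$, $7/3$ and $6$, and the upper blocks are $\{1\},\{2,3\},\{4\}$. Theorem 1 gives the exact range

$$\frac73\le\frac AB\le\frac{60+12\sqrt3}{11}.$$

Table 2 shows that the optimal spacing changes with the objective while the blocks stay the same.

**Table 2.** Optimal scorings $(0,m,m,1)$ for the four-level example.

| Objective | Value with integer codes | Maximum | Optimal $m$ |
|---|---|---|---|
| $A/B$ | 5.145 | 7.344 | 0.464 |
| $R_{0.3}$ | 0.480 | 0.520 | 0.621 |
| $R_{0.5}$ | 0.658 | 0.746 | 0.584 |
| $R_1$ | 1.101 | 1.310 | 0.562 |

The satisfaction variable in [1, Section 4.7] has counts $(0,0,2,4)$ and $(2,3,1,0)$. The criterion values reported there are 2.43 for integer codes and 2.58 for the learned parametric scores. By Theorem 3, the maximum over all scorings is $10/3$, attained at $(0,0,2,3)$.

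## 5. Conclusions

### 5.1. Key Findings

Ordinal scoring can create expectile asymmetry beyond that of every dichotomy, but only within the sharp limits (15) and (16). A large normalized asymmetry therefore certifies a substantial odds ratio at some cut, however the scores were fitted. For a given pair of clusters, Theorem 1 determines exactly which asymmetries are attainable.

### 5.2. Limitations

The results concern one variable and a fixed partition; they give no guarantee of cluster recovery or variable selection. The optimal scores may have ties and need not belong to a parametric family. Theorem 3 does not identify the maximizer when $\rho^*\le\frac12$.

### 5.3. Future Work

Two questions remain: the complexity of maximizing (5) for a fixed $K\ge3$, and the analogue of Theorem 2 for general powers of the gaps.

## Appendix A. Proofs

### Appendix A.1. The Two Lemmas

**Proof of Lemma 1.** We have $(q_X-q_Y)_+=\sum_ih_i\mathbf 1\{Y\le i<X\}$. Squaring and using independence gives $A=[G,\bar F]$, and symmetry gives the formula for $B$. Applying the same formula to two independent copies of one variable gives the variances. Also, $\Delta=\sum_ih_i(\bar F_i-\bar G_i)=\sum_ih_i\ell_i$, so $\Delta^2=[\ell,\ell]$.

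Substitute $G=F+\ell$ and $\bar F=\bar G+\ell$. By bilinearity, the left side of (11) equals

$$[F,\bar G]+s[\ell,\bar G]+t[F,\ell]+a_1[\ell,\ell]=[u,v]+(a_1-st)\Delta^2.$$

Finally, $a_1-st=a_1a_2-a_3a_4$, because the coefficients sum to one. $\square$

**Proof of Lemma 2.** Admissibility gives $[u,v]>0$. By symmetry, it suffices to treat the upper candidate. If $L=1$, then $D_1=1$, $H^+=0$ and $\Delta\le0$, so assume $L\ge2$.

Direct expansion gives

$$D_k=u_{i_k}v_{i_{k-1}}-u_{i_{k-1}}v_{i_k}.\tag{A1}$$

Since $n_k+c_k=r_k$ and $m_k+c_k=p_k$, we also have, for $0\le i\le M$,

$$n_ku_i+m_kv_i-D_k\ell_i=m_k+r_kF_i-p_kG_i\ge0.\tag{A2}$$

The inequality says that edge $k$ supports the hull, and equality holds exactly for points on that edge.

Taking $i=0$ and $i=M$ shows that $m_k,n_k\ge0$, with $m_1=n_L=0$. The numbers $m_k$ and $n_k$ are not both zero, since no upper edge lies on the diagonal. Each edge has an endpoint that is a cut, and $u_i,v_i,\ell_i>0$ there. Equality in (A2) at this endpoint gives $D_k>0$.

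Put $\alpha_k=n_k/D_k$ and $\beta_k=m_k/D_k$. For $x\ge0$ and for each cut $i$, define

$$\phi(x)=\min_{1\le k\le L}(\alpha_kx+\beta_k),\qquad x_i=u_i/v_i>0.$$

By (A2), $\ell_i\le v_i\phi(x_i)$. Equality holds at $i=i_k$ for $1\le k<L$, and exactly the lines $k$ and $k+1$ attain the minimum at $x_{i_k}$.

Again by (A2), the expression $(\alpha_k-\alpha_{k+1})u_i+(\beta_k-\beta_{k+1})v_i$ equals $0$ at $i=i_k$ and $e_k/D_k$ at $i=i_{k+1}$. Eliminating $\beta_k-\beta_{k+1}$ and using (A1) gives

$$\alpha_k-\alpha_{k+1}=v_{i_k}h^+_{i_k}>0.\tag{A3}$$

Thus the corners of the concave function $\phi$ are exactly $x_{i_1}<\dots<x_{i_{L-1}}$. Also $\phi(0)=0$, and its last slope is $\alpha_L=0$.

For increments $h\ge0$, let $g_h(x)=\sum_{i:x_i>x}h_iv_i$. By (A3), $\phi'=g_{h^+}$ almost everywhere. Consequently,

$$\Delta\le\sum_ih_iv_i\phi(x_i)=\int_0^\infty g_hg_{h^+},\tag{A4}$$

$$[u,v]=\sum_{i,j}h_ih_jv_iv_j\,x_{\min(i,j)}\ge\sum_{i,j}h_ih_jv_iv_j\min(x_i,x_j)=\int_0^\infty g_h^2.\tag{A5}$$

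Both are equalities for $h=h^+$. In particular,

$$H^+=\int_0^\infty g_{h^+}^2=\int_0^\infty(\phi')^2.\tag{A6}$$

The Cauchy–Schwarz inequality now gives (12), with equality at $h^+$.

Conversely, equality forces $g_h$ to be a positive multiple of $g_{h^+}$, and it forces $\ell_i=v_i\phi(x_i)$ whenever $h_i>0$. Each such $i$ therefore has $x_i=x_{i_k}$ for some $k$ and gives equality in (A2) for both edges $k$ and $k+1$. Hence $i=i_k$. Comparing the jumps of $g_h$ and $g_{h^+}$ shows that $h$ is a multiple of $h^+$. $\square$

### Appendix A.2. The Range for a Given Table

**Proof of Theorem 1.** Dichotomies give $\lambda^*\ge\omega$, which settles the case $\omega=\infty$. If $\omega<\infty$, then $F_i\bar G_i>0$ at every cut. Hence $B>0$ for every scoring, and the maximum exists by compactness of $\{h\ge0:\sum_ih_i=1\}$.

(i) Let $\omega\le1$ and $b_i=\bar F_i+\omega F_i$, which is nonincreasing in $i$. The condition $\omega_i\le\omega$ can be written either as $G_ib_i\le\omega F_i$ or as $\bar F_i\le b_i\bar G_i$. For $i\le j$, it follows that

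$$G_i\bar F_j\le G_ib_j\bar G_j\le G_ib_i\bar G_j\le\omega F_i\bar G_j.$$

By (10), $A\le\omega B$.

(ii) For $\lambda\ge\omega$, put $s=t=-1/(\lambda-1)$ and $\chi=\lambda/(\lambda-1)^2$. Lemma 1 with coefficients $(t,1-t,0,0)$ gives

$$\frac{\lambda B-A}{\lambda-1}=[u,v]-\chi\Delta^2.\tag{A7}$$

We check admissibility. If $\ell_i\le0$, then $u_i\ge F_i>0$ and $v_i\ge\bar G_i>0$. If $\ell_i>0$, then $F_i,\bar G_i<1$, so

$$\ell_i=(\omega_i-1)F_i\bar G_i<(\lambda-1)\min(F_i,\bar G_i),$$

and again $u_i,v_i>0$. Lemma 2 therefore yields

$$\min_q\frac{\lambda B-A}{(\lambda-1)[u,v]}=1-\chi\max(H^+,H^-).\tag{A8}$$

Next, $\chi H^-<1$. This is clear if $H^-=0$. Otherwise, $h^-$ is supported on cuts with $G_i<F_i$, so it has $A\le B<\lambda B$ by (10). At $h^-$, the quotient in (A8) is thus positive, and it equals $1-\chi H^-$.

The left side of (A8) has the sign of $\lambda-\lambda^*$, so the same is true of $1-\chi H^+$. Since $(\lambda-1)D_k=E_k(\lambda)$, we have $\chi H^+=\Psi(\lambda)$. The equality case of Lemma 2 at $\lambda=\lambda^*$ identifies the maximizer. $\square$

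### Appendix A.3. The Sharp Bound

**Proof of Theorem 2.** Put $z=\sqrt\omega$. For $b\in\{z,1/z\}$ and $\cosh\eta>z$,

$$\frac{d}{d\eta}\,\frac{\sinh\eta}{\cosh\eta-b}=\frac{1-b\cosh\eta}{(\cosh\eta-b)^2}<0.$$

The right side of (14) thus decreases from $\infty$ to $2$, whereas $T_M$ increases to $M>2$. This proves existence and uniqueness of $\eta$.

Write $\gamma=1/\cosh\eta$, $\varepsilon=\tanh\eta$ and $\lambda=\Lambda_M(\omega)>\omega$. Using $\varepsilon^2=1-\gamma^2$, Equations (14) and (15) give

$$\lambda=\frac{z(z-\gamma)}{1-\gamma z},\qquad\lambda-1=\frac{\omega-1}{1-\gamma z},\qquad T_M(\eta)-\varepsilon=\frac{\varepsilon^3}{(1-\gamma z)(1-\gamma/z)}.\tag{A9}$$

*Step 1: Reduction to proportional odds.* Consider a table with finitely many levels, $N\le M$, where $M=\infty$ is allowed. The hypothesis says that $G_i\le\omega F_i/(\bar F_i+\omega F_i)$. Replacing each $G_i$ by this upper bound does not decrease $A$ and does not increase $B$, by (10). By continuity, it suffices to prove $A\le\lambda B$ when

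$$0<F_1<\dots<F_{N-1}<1\qquad\text{and all }\omega_i=\omega.$$

The points $(F_i,G_i)$ then lie on a strictly concave curve, so each is a hull vertex.

*Step 2: Evaluation of $\Psi$.* Take $s=t=-1/(\lambda-1)$. Put $y_0=0$ and $y_i=zF_i/\bar F_i=G_i/(z\bar G_i)$ at each cut. Since $\ell_i=(\omega-1)F_i\bar G_i$, Equation (A9) gives

$$u_i=zF_i\bar G_i(y_i+\gamma),\qquad v_i=zF_i\bar G_i(y_i^{-1}+\gamma).$$

With $b_i=1+\gamma y_i$, the quantities in the proof of Lemma 2 become

$$x_i=\frac{y_i(y_i+\gamma)}{b_i},\qquad\phi(x_i)=\frac{\omega-1}{z}\,\frac{y_i}{b_i}.$$

These formulas also hold for $i=0$ if we set $x_0=0$. For $1\le i<N$,

$$x_i-x_{i-1}=\frac{(y_i-y_{i-1})(b_ib_{i-1}-\varepsilon^2)}{\gamma\,b_ib_{i-1}},\qquad\frac{y_i}{b_i}-\frac{y_{i-1}}{b_{i-1}}=\frac{y_i-y_{i-1}}{b_ib_{i-1}}.$$

Hence (A6) gives

$$H^+=\frac{(\omega-1)^2}{\omega}\sum_{i=1}^{N-1}\frac{b_i-b_{i-1}}{b_ib_{i-1}(b_ib_{i-1}-\varepsilon^2)}.\tag{A10}$$

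Define $\xi_i$ by $\tanh\xi_i=\varepsilon/b_i$ for $i<N$, and put $\xi_N=0$. Then $\eta=\xi_0>\xi_1>\dots>\xi_N=0$. By the subtraction formula for $\tanh$, the $i$th summand in (A10) equals

$$\varepsilon^{-3}\{\tanh(\xi_{i-1}-\xi_i)-\tanh\xi_{i-1}+\tanh\xi_i\}.$$

This expression vanishes for $i=N$, so that term may be added. Telescoping, and using (A9) with $\Psi(\lambda)=\lambda H^+/(\lambda-1)^2$, we obtain

$$\Psi(\lambda)=\frac{\sum_{i=1}^N\tanh(\xi_{i-1}-\xi_i)-\varepsilon}{T_M(\eta)-\varepsilon}.\tag{A11}$$

*Step 3: Optimization over the table.* The differences $\xi_{i-1}-\xi_i$ are positive and sum to $\eta$. For finite $M$, append $M-N$ zeros and use concavity of $\tanh$ on $[0,\infty)$. For $M=\infty$, use $\tanh x\le x$. In both cases, the sum in (A11) is at most $T_M(\eta)$. Thus $\Psi(\lambda)\le1$, and Theorem 1 gives $\lambda^*\le\lambda$.

For finite $M$, choose $N=M$ and $\xi_i=\eta(1-i/M)$. Then $y_i=(\varepsilon\coth\xi_i-1)/\gamma$ is positive and increasing over the cuts, so

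$$F_i=\frac{y_i}{z+y_i},\qquad G_i=\frac{zy_i}{1+zy_i}$$

define a table with all $\omega_i=\omega$. For this table, $\Psi(\lambda)=1$ and hence $\lambda^*=\lambda$. This proves (i).

*Step 4: Real random variables.* Choose nondecreasing functions $\psi_n$ with finitely many values such that $\psi_n(x)\to x$ and $|\psi_n(x)|\le|x|+1$. The assumed inequality between $F$ and $G$ also holds for their left limits. It therefore holds at every cut of the table of $\psi_n(X)$ and $\psi_n(Y)$. Step 3 with $M=\infty$ and dominated convergence give the inequality in (ii).

Since $T_M\to T_\infty$ pointwise and the two sides of (14) are strictly monotone in opposite directions, the roots converge. Thus $\Lambda_M(\omega)\to\Lambda_\infty(\omega)$, and sharpness follows from (i). $\square$

**Proof of Corollary 1.** Keep the preceding notation, and write $C=\cosh\eta$. For $1<z<C$, the derivative in $z$ of $(C-z)^{-1}+(C-1/z)^{-1}$ is $(C-z)^{-2}-(zC-1)^{-2}>0$. At $z=1$, the right side of (14) is $2\coth(\eta/2)$. It follows that $\eta>\eta_M$, and that $\eta\to\eta_M$ as $\omega\downarrow1$.

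Let $Q=\max_i|Q_i|$. The cases $Q=0$ and $Q=1$ of (16) are immediate. Otherwise, put $\omega=(1+Q)/(1-Q)$ and apply Theorem 2 in both directions. By (A9),

$$|S|\le\frac{\lambda-1}{\lambda+1}=\frac{Q}{1-2\gamma z/(z^2+1)}\le\frac{Q}{1-\gamma}\le\kappa_MQ.$$

The first inequality is sharp by Theorem 2, and its right side divided by $Q$ tends to $\kappa_M$ as $\omega\downarrow1$. Hence $\kappa_M$ is optimal.

Substitution in the defining equation verifies that $\cosh(\eta_3/3)=3/2$, $\cosh(\eta_4/2)=2$ and $\eta_\infty=2\zeta$. Thus $\cosh\eta_3=9$, $\cosh\eta_4=7$ and $\kappa_\infty=(1+\coth^2\zeta)/2$, which gives the stated constants.

For (17), put $\varrho=\lambda/\omega$ and $a=\ln z$. Equation (14) reads

$$T_M(\eta)=\frac{C-e^{-\eta}}{C-e^{-a}}\,(1+\varrho).\tag{A12}$$

Since $e^\eta>C>e^a$, the fraction exceeds one. Therefore $1+\varrho<T_M(\eta)\le\min(M,\eta)$. If $\varrho\ge1+a$, then

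$$C=z+\frac{z-1/z}{\varrho-1}\le z+\frac{2\sinh a}{a}\le3z.$$

This gives $1+\varrho<\eta<\ln(2C)\le a+\ln6<a+2$, a contradiction. Hence (17) holds.

As $\omega\to\infty$, we have $\eta>a\to\infty$, and the fraction in (A12) tends to one. For finite $M$, this gives $\varrho\to M-1$. For $M=\infty$, it gives $1+\varrho\sim\eta>a$, which together with (17) yields $\varrho\sim a$. $\square$

### Appendix A.4. The Davies–Bouldin Criterion

**Proof of Theorem 3.** At every cut, $F_i\bar F_i+G_i\bar G_i>0$, because the end levels are occupied and $|\ell_i|<1$. Thus the denominator of (3) is positive for every scoring, and $\rho^*$ is attained.

Apply Lemma 1 with coefficients $(-\tau,\,\tau-1,\,\rho w_X,\,\rho w_Y)/N_\rho$. This gives

$$\frac{w_XV_X+w_YV_Y}{N_\rho}\,\{\rho-R_\tau(q)\}=[u,v]-\chi_\rho\Delta^2.\tag{A13}$$

For $\rho\in I$, evaluation at a dichotomy yields $u_iv_i\ge\chi_\rho\ell_i^2$. If $\ell_i=0$, then $F_i=G_i\in(0,1)$, so $u_i,v_i>0$. If $\ell_i\ne0$, then $u_iv_i>0$ throughout the interval $I$, so $u_i$ has constant sign there. As $\rho\to\infty$,

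$$u_i\longrightarrow\frac{w_XF_i+w_YG_i}{w_X+w_Y}>0.$$

Hence $u_i,v_i>0$ on $I$, which proves admissibility.

Divide (A13) by $[u,v]$ and minimize over scorings. By Lemma 2, the minimum of the right side is (19). The minimum of the left side has the sign of $\rho-\rho^*$. If $\rho^*>\frac12$, then $\rho^*\in I$, and the equality cases of Lemma 2 give all maximizers. $\square$

**Proof of Theorem 4.** We reduce from the clique problem. Take a graph on $\{1,\dots,n\}$ with nonempty edge set $\mathcal E$ and clique number $\nu$. The Motzkin–Straus theorem [16] states that the maximum of $\sum_{\{i,j\}\in\mathcal E}x_ix_j$ over the probability simplex is $\frac12(1-1/\nu)$.

Let $M=n+1$, and normalize scorings by $q_1=-1$ and $q_M=1$. Then

$$W(q)=\sum_{\{i,j\}\in\mathcal E}h_ih_j\qquad\text{satisfies}\qquad\max_qW(q)=2(1-1/\nu).\tag{A14}$$

Expand $2W$ into $4|\mathcal E|$ terms of the form $\pm2q_aq_b=(q_a\pm q_b)^2-q_a^2-q_b^2$. With $U=8|\mathcal E|$, this gives an explicit identity

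$$2W+U\sum_{a=1}^Mq_a^2=\sum_{j=1}^Ng_j^2,\qquad U/2\le N\le UM,$$

in which each $g_j$ has the form $q_a$ or $q_a\pm q_b$. In particular, $|g_j|\le2$.

Let $\gamma=c_0M^{-4}$, where $c_0>0$ is a sufficiently small absolute rational constant. Let $f_1,\dots,f_K$, with $K=2N+2$, be the functions $0$, $3$ and $2\pm\gamma g_j$. The last $2N$ of them take values in $[\frac32,\frac52]$, so $0$ is a farthest value from each. Put

$$Z=\sum_a(1-q_a^2),\qquad C=18+8N+2\gamma^2UM,\qquad\delta=2\gamma^2U/C\le\gamma^2.$$

Then

$$\sum_k\max_{l\ne k}(f_k-f_l)^2=18+8N+2\gamma^2\sum_jg_j^2=C(1-\delta Z)+4\gamma^2W.\tag{A15}$$

On normalized scorings, $1=(q_M-q_1)/2$ and $q_a=q_a-(q_1+q_M)/2$. Hence $f_k=\sum_a\mu_{ka}q_a$, with rational coefficients satisfying $\sum_a\mu_{ka}=0$ and $\sum_a|\mu_{ka}|\le3$.

Let $\pi$ place mass $\delta$ on each interior level and divide the rest equally between the end levels. Give cluster $k$ the law $\pi+\gamma^4\mu_k$. Since $C\le10UM$, we have $\delta\ge\gamma^2/(5M)>3\gamma^4$, so all probabilities are positive. They are rational numbers of polynomial size.

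The means of clusters $k$ and $l$ differ by $\gamma^4(f_k-f_l)$. Under $\pi$, the second moment is $1-\delta Z$ and the mean is at most $\delta M$ in absolute value. Each cluster variance is therefore $1-\delta Z+O(\gamma^4M^2)$. Here and below, the implied constants are absolute and uniform in $q$.

Now use $R^{kl}_{1/2}=\frac12+\Delta_{kl}^2/\{2(V_k+V_l)\}$, Equation (A15) and $C=O(M^3)$ to obtain

$$\frac{4K}{\gamma^8}\Bigl(J_{1/2}(q)-\frac12\Bigr)=C+4\gamma^2\{W(q)+O(\gamma^2M^5)\}.$$

For small enough $c_0$, the error inside the braces is less than $1/n^2$. The possible maxima in (A14) are at least $2/n^2$ apart. A rational threshold corresponding to the midpoint of two consecutive values thus decides whether $\nu$ is at least any prescribed integer. $\square$
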